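\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Rel}{\mathrm{Release}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\begin{document}

\title{Distributed Private Online Learning of Sparse Models over Data Center Networks: Optimal Regret in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Social data arrive continuously at many data centers, are sensitive, and have far more features than any one model needs. Li et al.\ proposed a private sparse online learner for this setting, but its regret bound is linear in the dimension $n$ and gains nothing from sparsity. We give an algorithm whose regret depends on the model set only through its diameter and Gaussian width. Consider $m$ data centers on a graph of diameter $\tau$, arbitrary convex Lipschitz losses over $T$ rounds, and a Lasso constraint that contains all $s$-sparse unit vectors. The regret is $O(m\sqrt{\tau T}+\sqrt{smT\ln n/\epsilon})$ plus a term that grows as $T^{3/7}$ and is also logarithmic in $n$. The whole transcript is $\epsilon$-differentially private. A lower bound shows that, in high dimension and for long horizons, this regret is optimal up to an absolute constant on every connected graph. Even a trusted curator who holds all the data in advance must pay the same privacy term.
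\end{abstract}

\section{Introduction}
A social networking service learns from its users in real time. Their records are collected by $m$ data centers, each of which must predict with an $n$-dimensional model in each of $T$ rounds. The centers want to do as well as the best fixed model, and no message between them should reveal an individual record. Li et al.~\cite{li} formulated this problem and combined mirror descent, a Lasso step of weight $\lambda$, and Laplace noise. For $L$-Lipschitz losses on a model set of diameter $R$, their main theorem bounds the regret by
\begin{equation}\label{eq:old}
R\sqrt{(L+\lambda)mTL}+\frac{2\sqrt2\,m^2nTL}{\epsilon}\Big(\sqrt T-\frac12\Big).
\end{equation}
The second term is described there as $O(\sqrt T)$, although it grows as $T^{3/2}$. Even without the extra factor $T$, it has order $m^2n\sqrt T/\epsilon$. We review the three difficulties of the problem and the later progress on each, taking $L$ and $R$ to be constants.

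The first difficulty is that the data are distributed. Without privacy, Wan et al.~\cite{wan} obtain the nearly optimal regret $\widetilde O(m\rho^{-1/4}\sqrt T)$, where $\rho$ is the spectral gap of the network. Private learning over networks is also studied in \cite{lizhou} and, for stochastic data, in \cite{chen}. These methods add independent noise to every coordinate of every message.

The second difficulty is privacy, which is best understood for one learner. For linear losses its cost is additive \cite{as}. For general convex losses under $(\epsilon,\delta)$-privacy, the known bounds are $\widetilde O(n^{1/4}\sqrt{T/\epsilon})$ \cite{kairouz} and $\widetilde O(\sqrt T+\sqrt n\,T^{1/3}\epsilon^{-2/3})$ \cite{lazy}. Under pure $\epsilon$-privacy, which \cite{li} requires, Asi et al.~\cite{few} recently proved $\widetilde O(n^2\sqrt T+n^5/\epsilon)$. This is nearly optimal in every fixed dimension, but it is vacuous once $n\ge T^{1/4}$.

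The third difficulty is high dimension. All the private bounds above are polynomial in $n$. Treating an $\alpha$-net of the sparse models as a set of experts removes this dependence. The resulting guarantee, however, is at least $\alpha T+\sqrt T/\alpha\ge T^{3/4}$, even before privacy is imposed. For offline learning with a trusted curator and $\delta>0$, Talwar et al.~\cite{ttz} showed that the dimension can be replaced by the Gaussian width of the model set. We obtain a bound of this kind for adversarial online losses, with $\delta=0$ and no curator.

We make three contributions. 1) For every convex model set of normalized Gaussian width at most $\omega$ and every network of diameter $\tau$, we give an $\epsilon$-private algorithm with regret
\begin{equation}\label{eq:intro}
O\Big(m\sqrt{\tau T}+\omega\sqrt{mT/\epsilon}+\min\big\{m^{3/4}\sqrt{\omega T/\epsilon},\ m^{5/7}(\kappa\omega)^{6/7}T^{3/7}\epsilon^{-4/7}\big\}\Big),
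\end{equation}
where $\kappa=\log_2(2/\epsilon)$ (Theorem 2). One can always take $\omega=\sqrt n$, and $\omega=\sqrt{s\ln n}$ for $s$-sparse models. 2) For sparse models in high dimension, we prove that the first two terms are necessary (Theorem 3). This determines the minimax regret up to an absolute constant if $m\le\omega^2$, or $\epsilon\tau\ge1$, or $\epsilon T\ge\kappa^{12}m^3/\omega^2$. 3) Under $(\epsilon,\delta)$-privacy we remove the second term, so that privacy has a lower-order cost that is logarithmic in $n$ (Corollary 1). To our knowledge, the bound \eqref{eq:intro} is new even for $m=1$.

Combining known tools with a model that is frozen over blocks of rounds leads to the first entry of the minimum in \eqref{eq:intro}. That entry has order $\sqrt T$ and can exceed both necessary terms. Our main new idea, which gives the second entry, is to correct the model inside each block. The effect of noise on nonsmooth losses is then paid for with curvature that the nodes detect and report privately.

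Section II gives the model and the algorithm. Sections III and IV analyze privacy and utility. Section V proves the lower bound, and Section VI concludes.

\section{System Model}
Throughout, $\|\cdot\|$ is the Euclidean norm (the Frobenius norm for matrices), $\Pi$ is Euclidean projection, and $Z$ is a standard Gaussian vector of the appropriate dimension. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only. We assume $0<\epsilon\le1$.

\subsection{Communication Graph}
In round $t$, node $i$ chooses a model $w_t^i\in W$, observes its loss $f_t^i$, and then exchanges messages once with its neighbors.

\textbf{Assumption 1.} The $m$ nodes form a connected undirected graph of diameter $\tau$. If $m=1$, we set $\tau=1$.

Our nodes forward the messages that they receive, whereas those of \cite{li,wan} average them. A message created in round $t$ is therefore available to every node for its decision in round $t+\tau$. The nodes share public randomness. This serves only to shorten messages, since a node could instead transmit the random vectors it uses.

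\subsection{Sparse Online Learning}
\textbf{Assumption 2.}
\begin{itemize}
\item[(1)] $W\subset\mathbb R^n$ is compact and convex, with diameter $R>0$.
\item[(2)] A number $\omega\ge1$ satisfies $\E\max_{w\in W}\ip Zw\le\omega R$.
\item[(3)] The losses $f_t^i:\mathbb R^n\to\mathbb R$ are convex and $L$-Lipschitz. They are arbitrary, but fixed before the algorithm runs.
\end{itemize}
No smoothness is required, so the hinge loss is covered. A loss given only on $W$ can be extended by $y\mapsto\min_{w\in W}\{f(w)+L\|y-w\|\}$. Condition (2) always holds with $\omega=\sqrt n$. Our main example is the Lasso set
\[
W_s=\{w:\|w\|\le1,\ \|w\|_1\le\sqrt s\},\qquad s\in\{1,\dots,n\},
\]
which contains every $s$-sparse unit vector. Here $R=2$ and $\E\max_{w\in W_s}\ip Zw\le\sqrt s\,\E\|Z\|_\infty\le\sqrt{2s\ln(2n)}$. We may thus take $\omega=\sqrt{s\ln n}$ for $n\ge3$.

\subsection{Differential Privacy}
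The \emph{transcript} consists of the public randomness, all messages, and all decisions. Two inputs are \emph{adjacent} if they differ in one loss $f_t^i$.

\textbf{Definition 1} \cite{dmns}. An algorithm is $(\epsilon,\delta)$-differentially private if its transcripts $\mathcal T,\mathcal T'$ on any two adjacent inputs satisfy $\Pr[\mathcal T\in\mathcal E]\le e^\epsilon\Pr[\mathcal T'\in\mathcal E]+\delta$ for every event $\mathcal E$. It is $\epsilon$-differentially private if $\delta=0$.

\subsection{Private Distributed Online Learning Algorithm}
For the algorithm and its analysis, we translate and rescale so that $0\in W$ and $R=L=1$. Following the distance penalty of \cite{co}, put $F_t^i=\frac12(f_t^i+\dist(\cdot,W))$. This function is convex and $1$-Lipschitz, and
\begin{equation}\label{eq:penalty}
f_t^i(\Pi_Wy)-f_t^i(u)\le2\big(F_t^i(y)-F_t^i(u)\big)\qquad(y\in\mathbb R^n,\ u\in W).
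\end{equation}
We write $\nabla F_t^i(y)$ for its subgradient of least norm.

To store quadratic information, we lift a model $x$ to $\psi(x)=(x,xx^\top)\in\mathbb R^n\times\mathbb R^{n\times n}$. Let $\K$ be the convex hull of $\psi(W)$. For $\eta,\beta>0$, define
\begin{equation}\label{eq:potential}
M(\theta)=\max_{p\in\K}\Big\{\ip\theta p-\frac{\|p\|^2}{2\eta}\Big\},\qquad\Phi(\theta)=\E\,M(\theta+\beta Z).
\end{equation}
The procedure $\Rel(x_1,\dots,x_J;\alpha)$, defined in Section III, broadcasts an unbiased estimate of $\sum_jx_j$ with privacy budget $\alpha$.

The rounds are divided into blocks of length $B$, of which the last may be shorter. Inside a block we number the rounds from $1$. A \emph{dyadic interval} is a set of rounds $(j2^h,(j+1)2^h]$. Put $\ell=1+\lfloor\log_2B\rfloor$. Each round lies in at most $\ell$ dyadic intervals of its block. Each prefix is a disjoint union of at most $\ell$ of them, given by its binary expansion.

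\begin{algorithm}[ht]
\caption{Private Distributed Online Learning with In-Block Correction}
\begin{algorithmic}[1]
\STATE \textbf{Input:} an integer $B\ge\tau$, numbers $\eta,\beta>0$, and a switch $\chi\in\{0,1\}$
\STATE \textbf{Initialization:} $\theta_1=\theta_2=0$
\FOR{each block $k=1,\dots,\lceil T/B\rceil$}
\STATE let $\bar p=\nabla\Phi(\theta_k)$, let $w\in W$ be its first component, and let $H$ be the upper left $n\times n$ block of $\nabla^2\Phi(\theta_k)$
\FOR{each round $t$ of the block, at each node $i$}
\STATE if $\chi=0$ or $t\le\tau$, set $S_t=0$; otherwise let $S_t$ be the sum of all nodes' estimates for the dyadic intervals that make up $[1,t-\tau]$
\STATE set $y_t=w-HS_t$, play $w_t^i=\Pi_Wy_t$, and observe $f_t^i$
\STATE $g_t^i=\nabla F_t^i(w)$ and $\Delta_t^i=\nabla F_t^i(y_t)-g_t^i$
\STATE $d_t^i=\big(\frac12(1-\ip{\Delta_t^i}w)\Delta_t^i,\ \frac14\Delta_t^i(\Delta_t^i)^\top\big)$ and $a_t^i=(g_t^i,0)+d_t^i$
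\STATE if $\chi=1$, run $\Rel((g_{t'}^i)_{t'\in I};\epsilon/(2\ell))$ for each dyadic interval $I$ that ends at $t$
\ENDFOR
\STATE at the end of the block, each node $i$ runs $\Rel((a_t^i)_t;\epsilon/2)$
\STATE $\theta_{k+2}=\theta_k-Y_k$, where $Y_k$ is the sum of these $m$ estimates
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $B\ge\tau$, every estimate arrives before it is used, and all nodes play the same model. We have $\|g_t^i\|\le1$, $\|\Delta_t^i\|\le2$ and $\|w\|\le1$. The two components of $d_t^i$ therefore have norms at most $3$ and $1$, and $\|a_t^i\|\le5$.

The design is as follows. Long blocks keep the noise in $\theta_k$ small, but the center $w$ becomes stale during a block. The correction $-HS_t$ compensates for this. It is built from gradients at $w$, which cannot react to the noise inside the block. The loss at $y_t$ can react, but only through $\Delta_t^i$. A nonzero $\Delta_t^i$ shows that the loss is curved, and $d_t^i$ records this curvature.

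Several ingredients are borrowed. Gaussian smoothing of a potential is analyzed in \cite{alst}, and dyadic aggregation is due to \cite{dnpr,css}. Blocks are used for decentralized learning in \cite{wan}. Alternating between two learners to absorb delay comes from \cite{wo}. Quadratic lower models of a loss are familiar from \cite{hak}, where curvature is an assumption.

\section{Privacy Analysis}
Laplace noise calibrated to the $L_1$ sensitivity, as in \cite{li}, has a variance proportional to $n$ in every direction. We need noise whose size in each direction is independent of $n$. We use a batched form of the random half-space mechanism of \cite{djw}. Signs of Gaussian projections are also the basis of one-bit compressed sensing \cite{pv}.

\subsection{Adding Noise}
Let $\|x_j\|\le5$ and $0<\alpha\le1$. The procedure $\Rel(x_1,\dots,x_J;\alpha)$ splits the indices evenly into $\lceil\alpha J\rceil$ consecutive groups, each of size at most $\lceil1/\alpha\rceil\le2/\alpha$. For each group $I$ it takes a fresh public standard Gaussian vector $z$, computes
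\[
h=\frac{\alpha}{20}\sum_{j\in I}\|x_j\|\sign\ip z{x_j}\in\Big[-\frac12,\frac12\Big],
\]
and broadcasts one random bit $b\in\{\pm1\}$ with $\Pr[b\mid z]=(1+bh)/2$. The estimate for the group is $\mu bz$, where $\mu=20\sqrt{\pi/2}/\alpha$. The estimate for the list is the sum over its groups. In Algorithm 1 each node thus originates at most three bits per round on average.

\textbf{Definition 2.} An integrable random vector $\xi$ is \emph{$\nu$-dominated} if $\E\varphi(\xi)\le\E\varphi(\nu Z)$ for every real-valued convex function $\varphi$.

Taking $\varphi$ linear shows that $\E\xi=0$. A sum of independent $\nu_j$-dominated vectors is $(\sum_j\nu_j^2)^{1/2}$-dominated, as one sees by replacing the summands with Gaussians one at a time. By Jensen's inequality, $\nu$ may always be increased.

\textbf{Lemma 1.} For fixed inputs, the error of $\Rel(x_1,\dots,x_J;\alpha)$ is $\nu$-dominated with $\nu^2\lesssim(1+\alpha J)/\alpha^2$.
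\begin{proof}
Let $Y=\mu bz$ be the estimate for a group $I$. Rotation invariance gives $\E[z\,\|x\|\sign\ip zx]=\sqrt{2/\pi}\,x$, so $\E Y=\sum_{j\in I}x_j$. If $Y'$ is an independent copy of $Y$ and $\varphi$ is convex, then
\[
\E\varphi(Y-\E Y)\le\E\varphi(Y-Y')\le\E\,\frac{\varphi(2Y)+\varphi(-2Y)}2=\E\varphi(2\mu z).
\]
The equality holds because $\{Y,-Y\}=\{\mu z,-\mu z\}$. The groups are independent, so we can take $\nu^2=4\mu^2\lceil\alpha J\rceil$.
\end{proof}

\subsection{Guaranteeing $\epsilon$-Differential Privacy}
\textbf{Lemma 2.} Fix the public vectors. Replacing one input of $\Rel(\,\cdot\,;\alpha)$ changes the probability of any output by a factor of at most $e^\alpha$.
\begin{proof}
Only one group is affected. Its two values $h,h'$ satisfy $|h-h'|\le\alpha/2$ and $1+bh'\ge1/2$. Hence $(1+bh)/(1+bh')\le1+\alpha\le e^\alpha$.
\end{proof}

\textbf{Theorem 1.} Algorithm 1 is $\epsilon$-differentially private for every choice of its parameters.
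\begin{proof}
Fix the public randomness, and order the releases by their time of creation. The probability of a transcript is the product of the conditional probabilities of its releases. Given the earlier releases, the points $w$ and $y_t$ used so far are fixed. The vectors $g_t^i$ and $a_t^i$ then depend on the data only through $f_t^i$. Changing one loss therefore changes one input in at most $\ell$ releases of budget $\epsilon/(2\ell)$ and in one release of budget $\epsilon/2$. All other factors are unchanged. By Lemma 2, the product changes by a factor of at most $e^\epsilon$. The decisions and the forwarded messages are functions of the releases.
\end{proof}

\section{Utility Analysis}
We evaluate the decisions of each node on the losses of the whole network.

\textbf{Definition 3.} The regret is
\[
\Reg=\max_j\ \E\sum_{t=1}^T\sum_{i=1}^mf_t^i(w_t^j)-\min_{u\in W}\sum_{t=1}^T\sum_{i=1}^mf_t^i(u).
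\]
By convexity, $\Reg$ also bounds the expected regret of the averaged model $\frac1m\sum_jw_t^j$, which is the quantity studied in \cite{li}. We always have $\Reg\le LRmT$.

We need three lemmas, which treat the potential, one loss, and one block.

\textbf{Lemma 3.} Fix $\theta$. Let $P=\Pi_\K(\eta(\theta+\beta Z))$, and let $H$ be the upper left $n\times n$ block of $\nabla^2\Phi(\theta)$.
\begin{itemize}
\item[(a)] $\nabla\Phi(\theta)=\E P\in\K$, $\ 0\preceq\nabla^2\Phi(\theta)\preceq\eta I$, and $\tr H\le\omega/\beta$.
\item[(b)] $|\zeta^\top\nabla^2\Phi(\theta)\zeta'|\le\beta^{-1}\|\zeta\|\sqrt{\Var\ip{\zeta'}P}$ for all $\zeta,\zeta'$.
\item[(c)] The quantity $\Gamma(A)=\Phi(\theta-A)-\Phi(\theta)+\ip A{\nabla\Phi(\theta)}$ satisfies
\[
\Gamma(A)\le\frac\eta2\|A\|^2\qquad\text{and}\qquad\Gamma(A)\le\frac12A^\top\nabla^2\Phi(\theta)A+\frac{\|A\|^3}{3\beta^2}.
\]
\item[(d)] If $\xi$ is $\nu$-dominated, then $\E\Phi(\theta-\xi)\le\Phi(\theta)+2\omega\nu^2/\beta$.
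\item[(e)] $\Phi(0)\le3\beta\omega$, and $\Phi(\theta)\ge\ip\theta{\psi(u)}-1/\eta$ for every $u\in W$.
\end{itemize}
\begin{proof}
For $x,x'\in W$ we have $\|\psi(x)\|^2\le2$ and $\|\psi(x)-\psi(x')\|^2\le5\|x-x'\|^2$. The Sudakov--Fernique inequality states that, of two centered Gaussian processes, the one with smaller increment variances has the smaller expected supremum. It gives
\begin{equation}\label{eq:width}
\E\max_{p\in\K}\ip Zp\le\sqrt5\,\omega\le3\omega.
\end{equation}

The function $M$ is convex, and its gradient $\Pi_\K(\eta\theta)$ is bounded and $\eta$-Lipschitz. Hence $\Phi$ is smooth and the first two claims of (a) hold. Differentiating the Gaussian density in $\nabla\Phi(\theta)=\E\nabla M(\theta+\beta Z)$ gives
\begin{align}
\zeta^\top\nabla^2\Phi(\theta)\zeta'&=\beta^{-1}\E\big[\ip\zeta Z\ip{\zeta'}P\big],\label{eq:second}\\
\nabla^3\Phi(\theta)[A,A,A]&=\beta^{-2}\E\big[(\ip AZ^2-\|A\|^2)\ip AP\big].\label{eq:third}
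\end{align}
Let $Z_1$ and $P_1\in W$ be the first components of $Z$ and $P$. By \eqref{eq:second}, $\tr H=\beta^{-1}\E\ip{Z_1}{P_1}\le\omega/\beta$. Since $\E Z=0$, we may center $\ip{\zeta'}P$ in \eqref{eq:second}, and Cauchy--Schwarz gives (b).

We have $|\ip AP|\le\sqrt2\|A\|$ and $\E|\ip AZ^2-\|A\|^2|\le\sqrt2\|A\|^2$. Thus \eqref{eq:third} is at most $2\|A\|^3/\beta^2$ in absolute value, at every $\theta$. Taylor's theorem and (a) give (c).

For (d), put $\beta'=\sqrt{\beta^2+\nu^2}$. Since $\Phi$ is convex,
\[
\E\Phi(\theta-\xi)\le\E M(\theta+\beta'Z)\le\Phi(\theta)+(\beta'-\beta)\,\E\max_{p\in\K}\ip Zp.
\]
Now use \eqref{eq:width} and $\beta'-\beta\le\nu^2/(2\beta)$. Part (e) follows from \eqref{eq:width} and from the choice $p=\psi(u)$ in \eqref{eq:potential}.
\end{proof}

The next lemma is the key step. It produces a negative term $-v/4$, and the same number $v$ controls every error that $\Delta$ causes.

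\textbf{Lemma 4.} Fix a node and a round of block $k$, and drop their indices. There is a number $v\ge0$, determined by $\theta_k$ and $\Delta$, such that for every $u\in W$,
\begin{equation}\label{eq:one}
F(y)-F(u)\le\ip a{\bar p-\psi(u)}+\ip{g+\Delta}{y-w}-v/4.
\end{equation}
Moreover, for all vectors $\zeta$ and $x$,
\begin{equation}\label{eq:credit}
|\zeta^\top\nabla^2\Phi(\theta_k)d|\le\|\zeta\|\sqrt v/\beta,\qquad|x^\top H\Delta|\le\|x\|\sqrt v/\beta.
\end{equation}
\begin{proof}
Define three affine functions of $p=(x,X)$:
\[
r(p)=\ip\Delta{x-w},\qquad q(p)=\Delta^\top X\Delta-2\ip\Delta w\ip\Delta x+\ip\Delta w^2,\qquad c(p)=\frac{r(p)}2+\frac{q(p)}4.
\]
The gradient of $r$ is $(\Delta,0)$, and that of $c$ is $d$. On $\psi(W)$ we have $q=r^2$ and $|r|\le2$. Hence, on $\psi(W)$,
\[
c\le\frac{r+|r|}2=\max\{r,0\},\qquad c^2\le q,\qquad r^2\le q.
\]
The last two inequalities extend to $\K$, because $c^2-q$ and $r^2-q$ are convex.

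Set $v=q(\bar p)=\E q(P)$, with $P$ as in Lemma 3 for $\theta=\theta_k$. This expectation is over $Z$ only, with $\Delta$ held fixed. Then $\Var\ip dP\le\E c(P)^2\le v$ and $\Var\ip{(\Delta,0)}P\le\E r(P)^2\le v$. Lemma 3(b) gives \eqref{eq:credit}.

The vectors $g$ and $g+\Delta$ are subgradients at $w$ and $y$. Comparing $y$ with $u$ first through $w$, and then directly, gives
\begin{align*}
F(y)-F(u)&\le\ip{g+\Delta}{y-w}-\ip g{u-w},\\
F(y)-F(u)&\le\ip{g+\Delta}{y-w}-\ip g{u-w}-r(\psi(u)).
\end{align*}
Since $c\le\max\{r,0\}$ at $\psi(u)$, it follows that
\[
F(y)-F(u)\le\ip{g+\Delta}{y-w}-\ip g{u-w}-c(\psi(u)).
\]
Finally, $r(\bar p)=0$, so $c(\psi(u))=v/4+\ip d{\psi(u)-\bar p}$. As $a=(g,0)+d$, this proves \eqref{eq:one}.
\end{proof}

We now describe the noise in a block. Condition on everything generated before the block. Then $w$ is fixed, and so is every $g_t^i$, because the losses were chosen in advance. The dyadic releases of the block are therefore independent. Put
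\[
G_t=\sum_ig_t^i,\qquad\xi_t=S_t-\sum_{t'\le t-\tau}G_{t'},\qquad A=\sum_{i,t}a_t^i.
\]
If $\chi=1$, then $\xi_t$ is a sum of at most $m\ell$ independent errors, so it is $\sigma$-dominated for some $\sigma$. If we also condition on the dyadic releases, then every $a_t^i$ is fixed and $Y_k-A$ is $\nu$-dominated for some $\nu$. By Lemma 1, we can take
\begin{equation}\label{eq:noise}
\nu^2\lesssim m(1+\epsilon B)/\epsilon^2,\qquad\text{and}\qquad\sigma^2\lesssim m\ell^3/\epsilon^2\ \text{ if }B\le1/\epsilon.
\end{equation}

\textbf{Lemma 5.} Fix $u\in W$ and let $\Psi(\theta)=\Phi(\theta)-\ip\theta{\psi(u)}$. Summing over the nodes and rounds of block $k$, we have
\[
\E\sum_{i,t}\big(F_t^i(y_t)-F_t^i(u)\big)\le\E\big[\Psi(\theta_k)-\Psi(\theta_{k+2})\big]+\frac{2\omega\nu^2}\beta+C_\chi,
\]
where
\[
C_0=\frac{\eta m^2B^2}2,\qquad C_1=\eta\tau m^2B+\frac{74(mB)^3}{\beta^2}+2mB\Big(\frac{\sigma^2\omega}{\beta^2}\Big)^{2/3}.
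\]
\begin{proof}
Condition on everything generated before the block, and take $\Gamma$ at $\theta=\theta_k$. Then $\ip A{\bar p-\psi(u)}=\Psi(\theta_k)-\Psi(\theta_k-A)+\Gamma(A)$. Summing \eqref{eq:one} over the at most $mB$ losses of the block gives
\[
\sum_{i,t}\big(F_t^i(y_t)-F_t^i(u)\big)\le\Psi(\theta_k)-\Psi(\theta_k-A)+\Xi,
\]
where
\[
\Xi=\Gamma(A)+\sum_t\ip{G_t}{y_t-w}+\sum_{i,t}\Big(\ip{\Delta_t^i}{y_t-w}-\frac{v_t^i}4\Big).
\]
Given the dyadic releases, $Y_k-A$ has mean zero and is $\nu$-dominated. Lemma 3(d) thus gives $\E\Psi(\theta_{k+2})\le\E\Psi(\theta_k-A)+2\omega\nu^2/\beta$. It remains to show that $\E\Xi\le C_\chi$. Write $G=\sum_tG_t$, so that $\|G\|\le mB$.

If $\chi=0$, then $y_t=w$, every $\Delta_t^i$ vanishes, and $A=(G,0)$. Lemma 3(c) gives $\Xi\le C_0$.

Now let $\chi=1$. Since $A=(G,0)+\sum_{i,t}d_t^i$,
\[
A^\top\nabla^2\Phi(\theta_k)A=G^\top HG+\sum_{i,t}\big(A+(G,0)\big)^\top\nabla^2\Phi(\theta_k)d_t^i.
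\]
We have $\|A\|\le5mB$ and $\|A+(G,0)\|\le6mB$. By Lemma 3(c) and \eqref{eq:credit},
\begin{equation}\label{eq:gap}
\Gamma(A)\le\frac12G^\top HG+\frac{3mB}\beta\sum_{i,t}\sqrt{v_t^i}+\frac{42(mB)^3}{\beta^2}.
\end{equation}

The correction cancels most of the first term. Indeed, $H$ and the $G_t$ are fixed and $\E\xi_t=0$, so
\begin{equation}\label{eq:cancel}
\frac12G^\top HG+\E\sum_t\ip{G_t}{y_t-w}=\frac12G^\top HG-\sum_{t'\le t-\tau}G_t^\top HG_{t'}=\frac12\sum_{|t-t'|<\tau}G_t^\top HG_{t'}\le\eta\tau m^2B.
\end{equation}
The last two sums are over pairs $(t,t')$, and we used $0\preceq H\preceq\eta I$ and $\|G_t\|\le m$.

The vector $\Delta=\Delta_t^i$ may depend on $\xi_t$, so we bound the remaining terms for each outcome of the noise. Write $v=v_t^i$. By \eqref{eq:credit}, $\Delta^\top H\Delta\le2\sqrt v/\beta$. Apply \eqref{eq:credit} to the mean of $S_t$, and apply Cauchy--Schwarz for the form $H$ to $\xi_t$. This gives
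\[
\ip\Delta{y_t-w}\le\frac{mB\sqrt v}\beta+v^{1/4}\Big(\frac{2\xi_t^\top H\xi_t}\beta\Big)^{1/2}.
\]
Add the contribution $3mB\sqrt v/\beta$ from \eqref{eq:gap}. Young's inequality, with exponents $(2,2)$ and $(4,4/3)$, gives
\[
\frac{4mB\sqrt v}\beta\le\frac v8+\frac{32(mB)^2}{\beta^2},\qquad v^{1/4}\Big(\frac{2\xi_t^\top H\xi_t}\beta\Big)^{1/2}\le\frac v{16}+2\Big(\frac{\xi_t^\top H\xi_t}\beta\Big)^{2/3}.
\]
The term $-v/4$ in $\Xi$ absorbs $v/8+v/16$. Finally, $\xi\mapsto\xi^\top H\xi$ is convex, so $\E\,\xi_t^\top H\xi_t\le\sigma^2\tr H\le\sigma^2\omega/\beta$. Jensen's inequality gives $\E(\xi_t^\top H\xi_t/\beta)^{2/3}\le(\sigma^2\omega/\beta^2)^{2/3}$. Summing over the losses and using \eqref{eq:gap} and \eqref{eq:cancel}, we obtain $\E\Xi\le C_1$.
\end{proof}

\textbf{Theorem 2.} Let Assumptions 1 and 2 hold, and put $\kappa=\log_2(2/\epsilon)$,
\[
E_1=m^{3/4}\sqrt{\omega T/\epsilon},\qquad E_2=m^{5/7}(\kappa\omega)^{6/7}T^{3/7}\epsilon^{-4/7}.
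\]
With parameters that depend only on $m,T,\tau,\omega$ and $\epsilon$, Algorithm 1 is $\epsilon$-differentially private and satisfies
\begin{equation}\label{eq:main}
\Reg\lesssim LR\Big(m\sqrt{\tau T}+\omega\sqrt{mT/\epsilon}+\min\{E_1,E_2\}\Big).
\end{equation}
\begin{proof}
Privacy is Theorem 1. Take $L=R=1$. Since $\Reg\le mT$, we may assume $\tau\le T$. For $\tau\le B\le T$ there are at most $2T/B$ blocks. Sum Lemma 5 over them. The potential telescopes along the odd blocks and along the even blocks, and by Lemma 3(e) it contributes at most $2(3\beta\omega+1/\eta)$. With \eqref{eq:penalty}, we get
\begin{equation}\label{eq:master}
\Reg\lesssim\beta\omega+\frac1\eta+\frac TB\Big(\frac{\omega\nu^2}\beta+C_\chi\Big).
\end{equation}
Choose $\beta=\epsilon^{-1}\sqrt{mT(1+\epsilon B)/B}$, and define
\[
U(B)=\frac\omega\epsilon\sqrt{\frac{mT}B},\qquad V(B)=\kappa^6m^2\epsilon^2B^3.
\]
By \eqref{eq:noise}, $\beta\omega+T\omega\nu^2/(B\beta)\lesssim U(B)+\omega\sqrt{mT/\epsilon}$. For $\chi=0$ and $\eta=1/(m\sqrt{BT})$, inequality \eqref{eq:master} becomes
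\begin{equation}\label{eq:off}
\Reg\lesssim m\sqrt{BT}+U(B)+\omega\sqrt{mT/\epsilon}.
\end{equation}

For $\chi=1$, suppose also that $B\le1/\epsilon$, and take $\eta=1/(m\sqrt{\tau T})$. Then $\ell\le\kappa$ and $\omega\sqrt{mT/\epsilon}\le U(B)$. From $\beta^2\ge mT/(\epsilon^2B)$ and \eqref{eq:noise},
\begin{equation}\label{eq:mean}
\frac{m^3B^2T}{\beta^2}\le V(B),\qquad mT\Big(\frac{\sigma^2\omega}{\beta^2}\Big)^{2/3}\lesssim m\kappa^2T^{1/3}(\omega B)^{2/3}=U(B)^{2/3}V(B)^{1/3}.
\end{equation}
Hence \eqref{eq:master} becomes
\begin{equation}\label{eq:on}
\Reg\lesssim m\sqrt{\tau T}+U(B)+V(B).
\end{equation}

\emph{The bound with $E_1$.} Let $B_0=\omega/(\epsilon\sqrt m)$, so that $m\sqrt{B_0T}=U(B_0)=E_1$. If $B_0>T$, then $E_1\ge mT$ and there is nothing to prove. Otherwise apply \eqref{eq:off} with $B=\max\{\tau,\lceil B_0\rceil\}\le\tau+B_0$.

\emph{The bound with $E_2$.} The function $U$ decreases, $V$ increases, and $U^6V=E_2^7$ identically. Let $B_*>0$ be the point where $U(B_*)=V(B_*)=E_2$. If $B_*>T$, the identity in \eqref{eq:mean} gives $E_2\ge mT$, and again there is nothing to prove. Otherwise put $B_1=\min\{B_*,1/\epsilon\}\le T$. Then
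\[
U(B_1)=\max\big\{E_2,\ \omega\sqrt{mT/\epsilon}\big\},\qquad V(B_1)\le E_2.
\]
If $B_1\ge\tau$, apply \eqref{eq:on} with $B=\lfloor B_1\rfloor\ge B_1/2$. If $B_1<\tau$, apply \eqref{eq:off} with $B=\tau$, using $U(\tau)\le U(B_1)$.

Running the algorithm with the parameters that belong to the smaller of $E_1$ and $E_2$ proves \eqref{eq:main}.
\end{proof}

We draw three consequences from \eqref{eq:main}. 1) Since $\tau\le m$ and $\omega=\sqrt n$ is always allowed, the regret is $O(LRm^{3/2}\sqrt{nT/\epsilon})$ on every model set. This improves the dependence of \eqref{eq:old} on each of $m$, $n$, $T$ and $\epsilon$. 2) On $W_s$, the dimension enters only through $s\ln n$. 3) The last term of \eqref{eq:main} can be dropped whenever
\begin{equation}\label{eq:regime}
m\le\omega^2\qquad\text{or}\qquad\epsilon\tau\ge1\qquad\text{or}\qquad\epsilon T\ge\kappa^{12}m^3/\omega^2.
\end{equation}
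The first condition gives $E_1\le\omega\sqrt{mT/\epsilon}$, and the third gives $E_2\le\omega\sqrt{mT/\epsilon}$. For the second, note that $E_1$ is the geometric mean of $m\sqrt{T/\epsilon}$ and $\omega\sqrt{mT/\epsilon}$.

The same analysis applies to Gaussian noise.

\textbf{Corollary 1.} Under Assumptions 1 and 2, for $0<\delta<1$ there is an $(\epsilon,\delta)$-differentially private algorithm with
\[
\Reg\lesssim LR\Big(m\sqrt{\tau T}+m^{5/7}\big(\omega\log_2(2T)\big)^{6/7}T^{3/7}\big(\ln(e/\delta)/\epsilon^2\big)^{2/7}\Big).
\]
\begin{proof}
Let $\Rel(\,\cdot\,;\alpha)$ broadcast the exact sum plus private Gaussian noise of standard deviation $\mu'=20\sqrt{\ln(e/\delta)}/\alpha$ per coordinate. We use three facts about zero-concentrated privacy (zCDP) \cite{bs}. A Gaussian release of sensitivity $10$ is $50/\mu'^2$-zCDP. These parameters add under adaptive composition. Finally, $\varrho$-zCDP implies $(\varrho+2\sqrt{\varrho\ln(1/\delta)},\delta)$-privacy. As in Theorem 1, the budgets of the releases affected by one loss sum to at most $\epsilon$. Hence $\varrho\le\epsilon^2/(8\ln(e/\delta))$, which gives $(\epsilon,\delta)$-privacy.

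Put $\tilde\epsilon=\epsilon/\sqrt{\ln(e/\delta)}$. Now $\nu^2\lesssim m/\tilde\epsilon^2$ and $\sigma^2\lesssim m\ell^3/\tilde\epsilon^2$ for every $B$. In the proof of Theorem 2, replace $\epsilon$ by $\tilde\epsilon$ and $\kappa$ by $\log_2(2T)$, and take $\beta=\tilde\epsilon^{-1}\sqrt{mT/B}$. Then \eqref{eq:off} holds without its last term, and \eqref{eq:on} holds for all $\tau\le B\le T$. The argument for $E_2$, with $B_1=B_*$, gives the claim.
\end{proof}

\section{Optimality}
We now show that both leading terms of \eqref{eq:main} are necessary for sparse models. Both parts of the proof adapt standard arguments. The first is the delay construction used for networks in \cite{wan}. The second is the packing method of \cite{ht}.

\textbf{Theorem 3.} Fix any connected graph. Let $W=W_s$ and $L=1$, and suppose that $\Lambda=\ln\big(n/(s+\epsilon mT)\big)\ge8$. For every $\epsilon$-differentially private algorithm, there is a loss sequence satisfying Assumption 2 on which
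\[
\Reg\gtrsim\min\Big\{mT,\ m\sqrt{\tau T}+\sqrt{smT\Lambda/\epsilon}\Big\}.
\]
The bound without the term $m\sqrt{\tau T}$ holds even for a central algorithm that sees all the losses in advance.
\begin{proof}
It suffices to prove the bound for each of the two terms separately.

\emph{The network term.} Let $D=\min\{T,\lceil\tau/2\rceil\}$. There are a node $j$ and a set $\mathcal S$ of at least $m/2$ nodes with $\max\{1,\dist(i,j)\}\ge D$ for all $i\in\mathcal S$. This is trivial for $m=1$. For $m\ge2$, take two nodes at distance $\tau$. Every node is at distance at least $\lceil\tau/2\rceil$ from one of them, so one of the two can serve as $j$.

Form $J=\lfloor T/D\rfloor$ segments of $D$ consecutive rounds, and draw independent uniform signs $b_1,\dots,b_J$. In segment $h$, give the nodes of $\mathcal S$ the loss $w\mapsto b_hw[1]$, where $w[1]$ is the first coordinate. All other losses are zero. A loss at $i\in\mathcal S$ needs at least $D$ rounds to influence a decision of $j$. The decisions of $j$ in segment $h$ are thus independent of $b_h$, and their expected total loss is zero. The best model in $W_s$ has total loss $-|\mathcal S|D\,|\sum_hb_h|$. By Khintchine's inequality, $\E|\sum_hb_h|\gtrsim\sqrt J$. Some choice of signs therefore gives $\Reg\gtrsim m\sqrt{DT}\gtrsim\min\{mT,m\sqrt{\tau T}\}$.

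\emph{The privacy term.} Let $N=mT$, $K=s+\lceil4(\epsilon N+1)/\Lambda\rceil$ and $Q=\lfloor n/K\rfloor$. Since $\Lambda\ge8$,
\[
s\le K\le3s+4\epsilon N/\Lambda\le3(s+\epsilon N),\qquad Q\ge e^\Lambda/4\ge4e^{\Lambda/2}.
\]
Take $K$ disjoint groups of $Q$ coordinates. For $\pi\in\{1,\dots,Q\}^K$, let $u_\pi$ have the entry $\sqrt s/K$ at position $\pi_h$ of each group $h$, and zeros elsewhere. Then $u_\pi\in W_s$. Let input $\pi$ consist of $N$ copies of the loss $w\mapsto\|w-u_\pi\|$, and let input $0$ consist of $N$ zero losses. Put $\bar w=\frac1T\sum_tw_t^1$. On input $\pi$, convexity gives $\Reg\ge N\,\E\|\bar w-u_\pi\|$.

Let $\hat\pi_h$ be the first position of a largest entry of $\bar w$ in group $h$. If $\hat\pi_h\ne\pi_h$, the entries $x$ and $x'$ of $\bar w$ at positions $\pi_h$ and $\hat\pi_h$ satisfy $x'\ge x$. Hence
\[
(\sqrt s/K-x)^2+x'^2\ge\frac12(\sqrt s/K-x+x')^2\ge\frac{s}{2K^2}.
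\]
On the event $\mathcal E_\pi=\{\|\bar w-u_\pi\|<\frac12\sqrt{s/K}\}$, the vectors $\hat\pi$ and $\pi$ must therefore agree in more than $K/2$ groups. For fixed $\hat\pi$ and uniform $\pi$, this has probability at most $2^KQ^{-K/2}\le e^{-\Lambda K/4}\le e^{-\epsilon N-1}$. Applying Definition 1 to $N$ successive changes gives
\[
\E_\pi\Pr\nolimits_\pi[\mathcal E_\pi]\le e^{\epsilon N}\,\E_\pi\Pr\nolimits_0[\mathcal E_\pi]\le1/e.
\]
For some $\pi$ we thus have $\Reg\gtrsim N\sqrt{s/K}\gtrsim\min\{N,\sqrt{sN\Lambda/\epsilon}\}$. This argument uses only the privacy of $\bar w$, so it also applies to a central offline algorithm.
\end{proof}

\textbf{Corollary 2.} Suppose that $n\ge\max\{e^{16},(s+\epsilon mT)^2\}$, and that one of the conditions \eqref{eq:regime} holds with $\omega^2=s\ln n$. On every connected graph, the minimax regret of $\epsilon$-differentially private online learning over $W_s$ with convex $1$-Lipschitz losses is
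\[
\Theta\Big(\min\Big\{mT,\ m\sqrt{\tau T}+\sqrt{\frac{s\,mT\ln n}{\epsilon}}\Big\}\Big),
\]
with absolute constants. If we assume only $n\ge e^8(s+\epsilon mT)$ about the dimension, the upper and lower bounds differ by a factor of $O(\sqrt{\ln n})$.
\begin{proof}
The upper bound follows from Theorem 2, \eqref{eq:regime} and $\Reg\le2mT$. The lower bound is Theorem 3. The first assumption on $n$ gives $\Lambda\ge\frac12\ln n\ge8$, and the second gives $\Lambda\ge8$.
\end{proof}

\section{Conclusion}
Sparsity reduces the dependence of private distributed regret on the dimension from polynomial to logarithmic. In the range of Corollary 2, the optimal regret is the sum of a network term, which is present without privacy, and a privacy term, which even an offline trusted curator must pay.

Three questions remain. First, when none of the conditions \eqref{eq:regime} holds, we do not know whether the last term of \eqref{eq:main} is tight. Second, our lower bound concerns high dimension and general convex losses. It does not exclude better rates for the hinge loss alone, and for one learner in low dimension the bound of \cite{few} can be smaller than ours. Third, Algorithm 1 assumes exact evaluation of the derivatives of $\Phi$. We have not bounded its running time or tested it numerically.

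\begin{thebibliography}{99}
\bibitem{li} C. Li, P. Zhou, Y. Zhou, K. Bian, T. Jiang, and S. Rahardja, ``Distributed private online learning for social big data computing over data center networks,'' arXiv:1602.06489, 2016.
\bibitem{wan} Y. Wan, T. Wei, M. Song, and L. Zhang, ``Nearly optimal regret for decentralized online convex optimization,'' in \emph{COLT}, 2024.
\bibitem{lizhou} C. Li and P. Zhou, ``Differentially private distributed online learning,'' arXiv:1505.06556, 2015.
\bibitem{chen} Z. Chen and Y. Wang, ``Locally differentially private distributed online learning with guaranteed optimality,'' arXiv:2306.14094, 2023.
\bibitem{as} N. Agarwal and K. Singh, ``The price of differential privacy for online learning,'' in \emph{ICML}, 2017.
\bibitem{kairouz} P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, and Z. Xu, ``Practical and private (deep) learning without sampling or shuffling,'' in \emph{ICML}, 2021.
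\bibitem{lazy} H. Asi, T. Koren, D. Liu, and K. Talwar, ``Private online learning via lazy algorithms,'' arXiv:2406.03620, 2024.
\bibitem{few} H. Asi, V. Feldman, S. Kale, T. Koren, M. Singhal, and K. Talwar, ``A few experts suffice: Near-optimal (private) online learning with limited subscriptions,'' arXiv:2612.28113, 2026.
\bibitem{ttz} K. Talwar, A. Thakurta, and L. Zhang, ``Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry,'' arXiv:1411.5417, 2014.
\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim, and A. Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{TCC}, 2006.
\bibitem{co} A. Cutkosky and F. Orabona, ``Black-box reductions for parameter-free online learning in Banach spaces,'' in \emph{COLT}, 2018.
\bibitem{alst} J. Abernethy, C. Lee, A. Sinha, and A. Tewari, ``Online linear optimization via smoothing,'' in \emph{COLT}, 2014.
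\bibitem{dnpr} C. Dwork, M. Naor, T. Pitassi, and G. Rothblum, ``Differential privacy under continual observation,'' in \emph{STOC}, 2010.
\bibitem{css} T.-H. H. Chan, E. Shi, and D. Song, ``Private and continual release of statistics,'' \emph{ACM Trans. Inf. Syst. Secur.}, 2011.
\bibitem{wo} M. Weinberger and E. Ordentlich, ``On delayed prediction of individual sequences,'' \emph{IEEE Trans. Inf. Theory}, 2002.
\bibitem{hak} E. Hazan, A. Agarwal, and S. Kale, ``Logarithmic regret algorithms for online convex optimization,'' \emph{Machine Learning}, 2007.
\bibitem{djw} J. Duchi, M. Jordan, and M. Wainwright, ``Minimax optimal procedures for locally private estimation,'' \emph{J. Amer. Statist. Assoc.}, 2018.
\bibitem{pv} Y. Plan and R. Vershynin, ``Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach,'' arXiv:1202.1212, 2012.
\bibitem{bs} M. Bun and T. Steinke, ``Concentrated differential privacy: Simplifications, extensions, and lower bounds,'' in \emph{TCC}, 2016.
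\bibitem{ht} M. Hardt and K. Talwar, ``On the geometry of differential privacy,'' in \emph{STOC}, 2010.
\end{thebibliography}
\end{document}
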